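# Fast-CSMA for End-to-End Deadlines in Multi-Hop Networks with Independent Fading, and the Limits of Local Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast-CSMA serves deadline-constrained traffic over fading channels with a single race of random timers per slot. It is optimal for single-hop traffic when all links interfere. We study what such a race can achieve with multi-hop routes, end-to-end deadlines and an arbitrary conflict graph of maximum degree $\Delta$. We assume unit-rate links, independent Bernoulli arrivals with deadlines inside frames of arbitrary length, and fading with known statistics that is independent across nodes and slots.

Suppose a centralized controller meets given drop fractions using on average at most $H$ transmissions per packet of each flow. We give a distributed Fast-CSMA algorithm that meets every drop fraction to within $\epsilon$ when the load is multiplied by $\Omega(\epsilon^3/(H^3\log^2\Delta))$. This factor does not depend on the network size or the deadlines, although computation and convergence may be slow. We then prove that the exponent 2 of $\log\Delta$ cannot be improved by any fixed number of message rounds per slot, even for single-hop traffic. A loss of $\Omega(\log\Delta/(\log\log\Delta)^2)$ persists with any number of rounds sublogarithmic in the network size. Both impossibility results are worst-case over networks, and both allow unlimited computation, message size and common randomness.

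## I. Introduction

Real-time flows need most of their packets delivered before a deadline [2]. Under fading, the best schedule depends on channel states that are seen at different nodes and quickly become obsolete. CSMA algorithms that rely on a Markov chain reaching its steady state [3], [4] have difficulty following such changes [5]. Li and Eryilmaz [1] replaced mixing by absorption: in their Fast-CSMA (FCSMA), the links race once and the winner keeps the slot. They proved optimality in fully connected networks and left multi-hop topologies for future work.

Later work treats general interference in two settings. For single-hop traffic, greedy scheduling delivers a fraction $1/(\beta+1)$ of the optimum, where the interference degree $\beta$ can be as large as $\Delta$ [6], [7]. A race of timers delivers about $1/(\Delta+1)$ [7]. The results of [7] allow correlated fading and unknown statistics, which ours do not. For end-to-end deadlines, decentralized packet-by-packet policies are optimal under average link constraints [8]. Under interference, asymptotic guarantees hold as the number of orthogonal channels grows [9], and a ratio $\Omega(1/\beta)$ or better is attainable with sufficiently many channels [10].

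These results leave open how much load a single-channel network must give up to keep its drop rates without a controller that sees the fading. Our contributions, in the model of Section II, are:

- In Section III, we propose Planned FCSMA. Each packet follows a routing plan that reads only the channel observation at its current node. One race per slot resolves contention. A slow Markov chain selects the plans, and no packet waits for it to mix.

- In Theorem 1, we prove that it preserves every flow's end-to-end drop fraction to within $\epsilon$ at a load factor $\Omega(\epsilon^3/(H^3\log^2\Delta))$, on every conflict graph.

- In Theorem 2, we prove that no fixed number of message rounds per slot improves the exponent 2.

- In Theorem 3, we prove that a nearly logarithmic loss remains with sublogarithmically many rounds. The optimality in [1] therefore cannot extend to all bounded-degree graphs with a number of rounds independent of the network size. Unlike the hardness results of [11], ours need no complexity assumption.

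Several ideas come from elsewhere. Neely [12] coordinates local decisions through common randomness. Our locality model resembles the distributed stochastic model of [13], which treats matching, vertex cover and dominating set. Squared logarithms also occur in downward-closed prophet inequalities [14], [15], where one decision maker sees all earlier values. We process large weights first, as in [14]. Lemma 2 combines the Kleitman–Winston selection rule [16] with the entropy potential of correlation rounding [17].

The hard networks use the consistency graph of [18], low-degree polynomials on lines in few directions [19], and an expansion argument in the style of [20]. The interpolation arguments follow [21] and, in Theorem 3, [22].

## II. System Model

The network has directed links, and parallel links are allowed. A conflict graph on the links has maximum degree at most $\Delta$. Links leaving the same node conflict. We put
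$$\kappa=1+\ln(\Delta+1).$$

In slot $\tau$, a random set $O_{u,\tau}$ of the links leaving node $u$ is ON. Before transmitting, $u$ sees a finite-valued observation $\omega_{u,\tau}$. The pairs $(\omega_{u,\tau},O_{u,\tau})$ are independent over nodes and slots, and their laws are known. A link sends at most one packet per slot. It succeeds if it is ON and no conflicting link transmits, and the sender then learns the result. The case $\omega=O$ is ON-OFF fading with *known channels*. Constant $\omega$ gives unreliable links.

Slots form frames of an arbitrary length $F$, and all statistics repeat from frame to frame. Flow $f$ has a source, a different destination, and a set of permitted links. In slot $\tau$ of a frame, packet $j=(f,\tau)$ arrives with known probability $\lambda_j$, independently of other arrivals and of the channels. It has a fixed deadline within the frame, moves at most one hop per slot, and is never copied. Let $\lambda_f=\sum_\tau\lambda_{(f,\tau)}$.

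**Definition 1.** A policy *satisfies* $(\lambda,\rho)$ if, for every flow $f$, the lower limit of the average expected number of timely deliveries per frame is at least $(1-\rho_f)\lambda_f$.

Two nodes are *neighbors* if they have conflicting outgoing links.

**Definition 2.** In a network with known channels, a policy is *$T$-local* if the success of each link in a slot is determined by:

- the current channel states at nodes within $T$ neighbor steps of its sender;
- side information that is independent of the current channel states.

The side information may contain the whole network, its entire past, all current arrivals and common random bits. Any protocol using $T$ rounds of messages between neighbors is $(T+1)$-local, even if it allows collisions.

## III. Planned FCSMA Algorithm for Multi-Hop Networks

We first describe the centralized benchmark, and then give the algorithm and its guarantee.

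### A. Maximal Satisfiable Region

A *benchmark* is a randomized policy for one frame that never schedules conflicting links. It sees all arrivals and observations up to the current slot, and all earlier results. Let $d_f$ be its expected number of timely deliveries of flow $f$, and $h_f$ its expected number of transmissions of that flow. For $H\ge1$, define
$$\Lambda_H(\rho)=\{\lambda:\text{ some benchmark has } d_f\ge(1-\rho_f)\lambda_f \text{ and } h_f\le H\lambda_f\text{ for all }f\}.$$

Memory across frames does not enlarge this region. Given the past, a causal collision-free policy acts as a benchmark, and the possible vectors $(d,h)$ form a polytope. If channels are known and every permitted walk has at most $H$ links, the condition on $h_f$ is no restriction.

### B. Planned FCSMA Algorithm

A *plan* for a packet specifies:

- whether to admit it;
- for each node, slot and observation, whether to wait, drop it, or send it on a particular permitted link;
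- after each such transmission, whether to keep it, given the result.

A plan for a flow consists of plans for its $F$ possible packets. Let $\Pi$ be the finite set of plan profiles of all flows.

The *free trajectory* of a packet is what it would do under its plan and the actual channels if there were no other packets. Two packets *clash* if, in some slot, their free trajectories transmit on equal or conflicting links. Give each flow a weight $w_f\ge0$, inherited by its packets, and set
$$\Phi_w(\pi)=\sum_jw_j\,\mathbb P(\text{the free trajectory of $j$ is timely})-2\sum_{\{j,j'\}}\min(w_j,w_{j'})\,\mathbb P(j,j'\text{ clash}).$$
Two flows *interact* if they have equal or conflicting permitted links. Each nonzero term of $\Phi_w$ involves one flow or two interacting flows.

**Definition 3 (Planned FCSMA).** Flow $f$ requires $\mu_f$ deliveries per frame and keeps a virtual queue $X_f$, initially zero. Frames form epochs of $T_0$ frames. During an epoch, $w_f=\min(X_f,W)$, and flows of weight zero send nothing.

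1. *Each slot.* An admitted packet carries an exponential timer value of rate $w_f$, drawn once. When its plan calls for a transmission, it backs off for this time. It then transmits, unless it has sensed a transmission on the same or a conflicting link, in which case it is dropped.
2. *Before each frame.* Each flow volunteers with probability $1/2$. A volunteer with no interacting volunteer redraws its plan with probability proportional to $e^{\Phi_w}$, holding the other plans fixed.
3. *After each epoch.* Set $X_f\leftarrow(X_f+\mu_f-D_f)^+$, where $D_f$ is the number of timely deliveries per frame in that epoch.

*Remarks:* (1) Sensing is instantaneous, as in [1], and we neglect the backoff time. An increasing map can compress all timers into an arbitrarily short window.

(2) The analysis uses only that a packet is sent when its timer precedes those of all competing packets. Dropping every other contender gives a 1-local policy with the same guarantee.

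(3) Interacting flows exchange plans, weights and statistics, and destinations report delivery counts. Channel observations are never exchanged. Step 2 is the parallel update of [4], applied to plans.

**Lemma 1.** *Under a profile $\pi$, the expected total weight delivered on time in a frame is at least $\Phi_w(\pi)$.*

*Proof:* A packet follows its free trajectory unless it has the later timer in some clashing pair. Timers are independent of free trajectories. For weights $w,w'>0$, the expected weight of the later packet is $2ww'/(w+w')\le2\min(w,w')$. Sum over pairs. ∎

To show that good plans exist, we let each packet imitate the benchmark. Independent imitation can cause many clashes, because it forgets how the benchmark coordinates different packets. The next lemma shows that conditioning on a short record of a benchmark run restores enough coordination.

Fix a benchmark and weights, and put $U=\sum_fw_fh_f$. A flow of positive weight has *class* $i\in\mathbb Z$ if $2^i\le w_f<2^{i+1}$. We consider only nonempty classes. An *item* $e=(i,l,\tau)$ has cost $c_e=2^i$, and $Y_e$ indicates that the benchmark sends a class-$i$ packet on link $l$ in slot $\tau$.

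Let $N(e)$ consist of the other items in slot $\tau$ whose class is at most $i$ and whose link equals or conflicts with $l$. Then $Y_eY_{e'}=0$ for $e'\in N(e)$, and
$$\sum_ec_e\mathbb EY_e\le U,\qquad \sum_{e'\in N(e)}c_{e'}\le2(\Delta+1)c_e.\tag{1}$$
We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 2.** *For every $L>0$ there are functions $\mathcal F_i$ of the benchmark run, called records, such that $\mathcal F_i$ determines the records of all higher classes and the following holds. With $y_e=\mathbb P(Y_e=1\mid\mathcal F_i)$ for $e$ of class $i$,*
$$\sum_i2^i\,\mathrm{Ent}(\mathcal F_i)\le\frac{2\kappa^2U}{L},\tag{2}$$
$$\mathbb E\sum_ey_e\sum_{e'\in N(e)}c_{e'}y_{e'}\le(L+6\kappa)U.\tag{3}$$

*Proof:* Put $\eta=1/(\Delta+1)$. We reveal some of the $Y_e$ one at a time. Let $x_e$ be the conditional mean of $Y_e$ given the answers so far. Take the classes in decreasing order. In stage $i$, as long as some class-$i$ item satisfies
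$$x_e\ge\eta\quad\text{and}\quad\sum_{e'\in N(e)}c_{e'}x_{e'}>(L+2)c_e,$$
reveal $Y_e$ for the first such item. A revealed item never qualifies again. Let $\mathcal F_i$ list all answers up to the end of stage $i$.

The function $\psi(x)=x\ln\frac{1+\eta}{x+\eta}$ is concave on $[0,1]$ and satisfies
$$0\le\psi(x)\le\kappa x,\qquad \psi(x)-x\psi'(x)=\frac{x^2}{x+\eta}\ge x-\eta.$$
When $Y_e$ is revealed, each $x_{e'}$ takes a martingale step. The expected decrease of $\psi(x_{e'})$ is therefore the expected gap between $\psi$ and its tangent at $x_{e'}$, and this gap is nonnegative. If $e'\in N(e)$, the answer $Y_e=1$ sends $x_{e'}$ to zero, so the expected decrease is at least $x_e(x_{e'}-\eta)$.

By (1), the potential $\sum_{e'}c_{e'}\psi(x_{e'})$ thus decreases by at least $Lc_ex_e$ in expectation. It starts at no more than $\kappa U$, so
$$\mathbb E\sum_{\text{queries }e}c_ex_e\le\kappa U/L,$$
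where $x_e$ is taken just before the query. Each answer has conditional entropy at most $x_e(1+\ln(1/x_e))\le\kappa x_e$. A query in class $i$ appears only in records of classes at most $i$. The chain rule and a geometric sum give (2).

For (3), let $e$ have class $i$. By the tower property, we may replace each $y_{e'}$ in its term by $\mathbb P(Y_{e'}=1\mid\mathcal F_i)$. The stopping rule shows that items with $y_e\ge\eta$ contribute at most $(L+2)U$.

For items with $y_e<\eta$, put $k=\lceil\log_2(\Delta+1)\rceil\le2\kappa$. Members of $N(e)$ of class at most $i-k$ have total cost at most $2c_e$, so they contribute at most $2U$ in all. Among the remaining terms, each $e'$ occurs for at most $k(\Delta+1)$ items $e$, each time with a factor below $\eta$. These contribute at most $kU$. Finally, $4+k\le6\kappa$. ∎

A record with little entropy distorts the channel law only slightly. The conditioned benchmark can then be imitated on the real channels, which leads to the main guarantee.

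**Theorem 1.** *In the model of Section II, let $\lambda\in\Lambda_H(\rho)$, $0<\epsilon\le1$, and*
$$0<\gamma\le\frac{\epsilon^3}{2^{14}H^3\kappa^2}.$$
*Set $\mu_f=\gamma\lambda_f(1-\rho_f-\epsilon)^+$. If $W$ and then $T_0$ are chosen large enough, Planned FCSMA satisfies $(\gamma\lambda,\rho+\epsilon)$.*

*Proof:* Appendix A. ∎

*Remarks:* The algorithm needs neither the benchmark nor the records. The parameters $W$ and $T_0$ depend on the instance, and we prove no polynomial bound on them or on the cost of redrawing a plan. The constant $2^{14}$ is not optimized.

## IV. Limits of Local Scheduling

Call a network *basic* if it is single-hop, $F=1$, channels are known, and all links are ON independently with the same probability. In the next two theorems, $\lambda=\mathbf 1$ is the all-ones vector and $\gamma\le1$.

**Theorem 2.** *For every $T\ge1$ and $\zeta\in(0,1)$, there are arbitrarily large $\Delta$ for which some basic network of conflict degree at most $\Delta$ and some $\rho$ have the following properties. First, $\mathbf 1\in\Lambda_1(\rho)$. Second, no $T$-local policy satisfies $(\gamma\mathbf 1,\rho+\frac12)$ with $\gamma\ge(\ln\Delta)^{-2+\zeta}$.*

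**Theorem 3.** *Let $K$ be a large integer and $\Delta=K^{20K+2}$. For all large $n$, some basic network with $n$ flows and conflict degree at most $\Delta$, and some $\rho$, have the following properties. First, $\mathbf 1\in\Lambda_1(\rho)$. Second, no $T$-local policy with $T\le\ln n/(5\ln K)$ satisfies $(\gamma\mathbf 1,\rho+\frac12)$ with*
$$\gamma\ge\frac{500\ln K}{K}=\Theta\!\left(\frac{(\ln\ln\Delta)^2}{\ln\Delta}\right).$$

The proofs are in Appendices B and C. Both use networks of the following form.

There is a set of abstract *points*. Each flow has its own transmitter and receiver, a set of points called its *support*, and a family of *views*, which assign values to the support. The transmitter has one link to its receiver for each view. Two links conflict exactly when their views disagree at a common point. Each link is ON with probability $p$.

A controller can choose one assignment to all points and use the ON links that agree with it. The next lemma says when this works well. It combines a second moment with concentration, as in [23]. We use McDiarmid's inequality [24]: if each of $M$ independent inputs changes a function by at most $c$, then each one-sided deviation of size $t$ from the mean has probability at most $\exp(-2t^2/(Mc^2))$.

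**Lemma 3.** *Let $\mathcal C$ be a finite additive group of assignments, and let $S_1,\dots,S_M$ be sets of points. Declare each distinct pair $(a,g|_{S_a})$, $g\in\mathcal C$, to be ON independently with probability $p\le1/8$. Suppose that, for any $s$ of the sets, at most a fraction $p^{2s}$ of $\mathcal C$ vanishes on all of them. Then*
$$\mathbb E\max_{g\in\mathcal C}\#\{a:(a,g|_{S_a})\text{ is ON}\}\ge3M/4.$$

*Proof:* Let $Z$ count the $g$ for which all $M$ pairs are ON. For uniform $g\in\mathcal C$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,p^{-\#\{a:\,g|_{S_a}=0\}}\le\sum_s\binom Msp^{-s}p^{2s}\le e^{pM}.$$
So the maximum equals $M$ with probability at least $e^{-pM}$. Changing the states for one index $a$ changes the maximum by at most one. Its mean $m$ therefore satisfies $2(M-m)^2/M\le pM$. ∎

In each construction we choose weights and a benchmark with $\sum_fw_fd_f\ge\frac34\sum_fw_f$, and we set $\rho_f=1-d_f$. A policy satisfying $(\gamma\mathbf 1,\rho+\frac12)$ must then deliver an average weight of at least
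$$\frac\gamma4\sum_fw_f\tag{4}$$
per slot. It suffices to bound the expected weight delivered in one slot for each fixed value of the side information.

## V. Conclusions

Under fading that is independent across nodes and slots, one timer race per slot nearly preserves the end-to-end drop fractions of a centralized controller. For fixed $H$ and $\epsilon$, the cost is a factor $O(\log^2\Delta)$ in load, and no fixed number of message rounds improves the exponent.

Several questions remain. We have not shown that the powers of $H$ and $\epsilon$ are necessary. When the number of rounds may grow with $\Delta$, our results place the exponent between 1 and 2. The hard networks are not geometric and have many parallel links. Fading that is correlated in time or across nodes is not covered.

## Appendix A: Proof of Theorem 1

**Lemma 4.** *Fix a benchmark for arrival probabilities $\lambda$. Let $0<\delta\le1$ and $\gamma\le\delta^3/(1920\kappa^2)$. In the network with arrival probabilities $\gamma\lambda$, every $w\ge0$ satisfies*
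$$\max_\pi\Phi_w(\pi)\ge\gamma\sum_fw_f(d_f-\delta h_f).$$

*Proof:* Apply Lemma 2 with $L=192\kappa^2/\delta^2$. Draw the records from a benchmark run that is independent of the real network. We construct randomized plans from the records, using independent coins for different packets. Fixing the records and all coins gives a profile in $\Pi$, so it suffices to bound the mean of $\Phi_w$. Packets of weight zero are not admitted. We may assume that the benchmark leaves delivered and abandoned packets where they are.

*Step 1: the distortion caused by a record.* Let $\xi_0$ be the benchmark's random seed. List its other inputs as $\xi_1,\xi_2,\dots$, slot by slot. Within a slot, list the arrival indicators, then the observations, then the ON sets.

Fix a class $i$, and write $\mathbb P_i,\mathbb E_i$ for conditioning on $\mathcal F_i$. Define
$$\phi_n=\min\left\{1,\frac{\mathbb P(\xi_n=z\mid\xi_{<n})}{\mathbb P_i(\xi_n=z\mid\xi_{<n})}\right\}\quad\text{at }z=\xi_n.$$
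Then
$$\mathbb E_i[\phi_n1_{\{\xi_n=z\}}\mid\xi_{<n}]\le\mathbb P(\xi_n=z\mid\xi_{<n}).\tag{5}$$
The function $x\ln x-x+1$ is nonnegative, and it is at least $\frac x2(1-1/x)^2$ for $x\ge1$. Applying this to the likelihood ratio gives $\mathbb E(1-\phi_n)^2\le2I(\xi_n;\mathcal F_i\mid\xi_{<n})$, where $I$ is mutual information. By the chain rule,
$$\sum_{n\ge1}\mathbb E(1-\phi_n)^2\le2\,\mathrm{Ent}(\mathcal F_i).\tag{6}$$

*Step 2: the plans.* Let packet $j$ have class $i$. Under $\mathbb P_i$, let $q_j(u,\tau)$ be the probability that $j$ is at node $u$ before the transmissions of slot $\tau$. Let $q_j(l,\tau)$ be the probability that it is sent on link $l$ in that slot.

If $j$ arrives, admit it with probability $\mathbb E_i[\phi_a1_{\{j\text{ arrives}\}}]/\lambda_j$, where $\xi_a$ is its arrival indicator.

Now consider node $u$ in slot $\tau$, with $\xi_n=\omega_{u,\tau}$ and $\xi_{n'}=O_{u,\tau}$. For a link $l$ leaving $u$, let $B_{l,z}$ be the event that the benchmark sends $j$ on $l$ in this slot and $\omega_{u,\tau}=z$. On observing $z$, send $j$ on $l$ with probability
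$$\beta_j(l\mid z)=\frac{\mathbb E_i[\phi_n1_{B_{l,z}}]}{q_j(u,\tau)\,\mathbb P(\omega_{u,\tau}=z)}.$$
After the result $o$ (success or failure), keep the packet with probability
$$\frac{\mathbb E_i[\phi_n\phi_{n'}1_{B_{l,z}}1_{\{\text{result }o\}}]}{\mathbb E_i[\phi_n1_{B_{l,z}}]\;\mathbb P(o\mid l,z)}.$$
Zero denominators concern situations of probability zero. By (5), the admission and retention probabilities are at most one, and so is $A_j(z)=\sum_l\beta_j(l\mid z)$. Since a node sends at most one packet per slot, (5) also gives
$$\sum_{j\text{ of class }i}q_j(u,\tau)A_j(z)\le1\quad\text{for every }z.\tag{7}$$

The plan sends $j$ with overall probability at most $\sum_lq_j(l,\tau)/q_j(u,\tau)$. If $j$ is not sent, keep it with a probability independent of $z$, chosen so that the overall probability of waiting is exactly $1-\sum_lq_j(l,\tau)/q_j(u,\tau)$.

*Step 3: deliveries.* Consider the Markov chain that starts with probability $\mathbb P_i(j\text{ arrives})$ and makes each move from $(u,\tau)$ with its conditional probability under $\mathbb P_i$. By induction, its marginals are the $q_j$.

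Given the records, the free trajectory of $j$ has the law of this chain with its starting probability multiplied by $\gamma$ and with additional killing. The killing at admission comes from $\phi_a$. At $(u,\tau)$, the killing probability is
$$\mathbb E_i[(1-\phi_n\phi_{n'})1_{\{j\text{ is sent from }u\text{ in }\tau\}}]\,/\,q_j(u,\tau).$$
In particular, the presence and transmission probabilities of the free trajectory are at most $\gamma q_j$.

Since $1-\phi_n\phi_{n'}\le(1-\phi_n)+(1-\phi_{n'})$, the free trajectory is timely with probability at least
$$\gamma\Big(\mathbb P_i(j\text{ timely})-\mathbb E_i\sum_nm_{j,n}(1-\phi_n)\Big).$$
Here, for the observation and the ON set of $(u,\tau)$, $m_{j,n}$ indicates that the benchmark sends $j$ from $u$ in slot $\tau$. For the arrival indicator of $j$, it is $1_{\{j\text{ arrives}\}}\mathbb P_i(j\text{ timely}\mid j\text{ arrives})$. For other arrival indicators it is zero.

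Let $m_n$ be the sum of $m_{j,n}$ over class $i$. Then $0\le m_n\le1$ and
$$\sum_n\mathbb Em_n=\sum_{f\text{ of class }i}(2h_f+d_f)\le3\sum_{f\text{ of class }i}h_f.$$
Use $mx\le\delta m/24+6x^2/\delta$ for $m\in[0,1]$, followed by (6) and (2). The weighted loss, divided by $\gamma$, is at most
$$\sum_i2^{i+1}\Big(\frac\delta8\sum_{f\text{ of class }i}h_f+\frac{12}\delta\mathrm{Ent}(\mathcal F_i)\Big)\le\frac{\delta U}4+\frac{48\kappa^2U}{\delta L}=\frac{\delta U}2.\tag{8}$$

*Step 4: clashes.* Let $j\ne j'$ have classes $i\ge i'$, so that $2\min(w_j,w_{j'})\le4\cdot2^{i'}$. Suppose first that the two packets see independent copies of the channels. Given the records, their trajectories are then independent. The sum of $q_j(l,\tau)$ over class $i$ is $y_{(i,l,\tau)}$. By (3), the expected penalty over all pairs is at most
$$4\gamma^2\,\mathbb E\sum_ey_e\sum_{e'\in N(e)\cup\{e\}}c_{e'}y_{e'}\le4\gamma^2(L+6\kappa+1)U.\tag{9}$$

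In reality the packets share the channels. We couple the two systems slot by slot. Their transition laws differ only when both packets are at the same node $u$.

At such a node, describe each packet's action as either "not sent" or a triple consisting of link, result and retention. The two joint laws of the actions have equal marginals. Their difference is thus a matrix with zero row and column sums. Its entries with both packets sent have total absolute value at most
$$\nu=\mathbb E_z[A_jA_{j'}]+\mathbb E_z[A_j]\,\mathbb E_z[A_{j'}].$$
The rest of the "not sent" row, the rest of the "not sent" column, and their common entry each contribute at most $\nu$. The total variation distance is therefore at most $2\nu$. The retention coins of unsent packets can be coupled identically.

Hence the coupling fails with probability at most $\sum_{u,\tau}2\gamma^2q_j(u,\tau)q_{j'}(u,\tau)\nu$. By (7), summing this over $j'$ of class $i'$ gives at most $4\gamma^2\sum_{u,\tau}q_j(u,\tau)\mathbb E_zA_j$. Multiply by $4\cdot2^{i'}$, sum over $i'\le i$ and over $j$, and take expectations. The added penalty is at most $32\gamma^2U$.

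Together with (9), the penalty is at most $5\gamma^2LU\le\gamma\delta U/2$. Combining this with (8) proves the lemma. ∎

*Proof of Theorem 1:* Take $\delta=\epsilon/(2H)$, so that Lemma 4 applies. Flows with $\mu_f=0$ always have weight zero. For all weights that occur,
$$\max_\pi\Phi_w(\pi)\ge\sum_fw_f(\mu_f+\gamma\epsilon\lambda_f/2).\tag{10}$$
Let $m$ be the number of flows and $B=mF^2/2+\ln|\Pi|+1$. Choose $W$ so that $W\gamma\epsilon\lambda_f/2\ge B$ whenever $\mu_f>0$.

Flows that redraw their plans simultaneously do not interact. Step 2 of the algorithm therefore preserves the law proportional to $e^{\Phi_w}$. Under this law, the mean of $\Phi_w$ equals $\ln\sum_\pi e^{\Phi_w(\pi)}$ minus the entropy, so it is at least $\max\Phi_w-\ln|\Pi|$.

Any profile leads to any other in $m$ frames with probability bounded below, uniformly over $w\in[0,W]^m$. For large $T_0$, the expected average of $\Phi_w$ over an epoch is thus at least $\max\Phi_w-\ln|\Pi|-1$, from any starting profile.

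Let $V_k=\sum_f\int_0^{X_f}\min(s,W)\,ds$ at the start of epoch $k$. The integrand is 1-Lipschitz and $|\mu_f-D_f|\le F$. By Lemma 1 and (10),
$$\mathbb E[V_{k+1}-V_k\mid\text{past}]\le B-\sum_fw_f\gamma\epsilon\lambda_f/2.$$
This drift is nonpositive unless all $X_f<W$, and in that case $V_k$ is bounded. The increments of $V_k$ are also bounded. Hence $\mathbb EV_k^2=O(k)$, and so $\mathbb EX_f=O(\sqrt k)$ after $k$ epochs. The sum of $D_f$ over these epochs is at least $k\mu_f-X_f$. Taking expectations and dividing by $k$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

The network has $Q$ layers, and a controller serves three quarters of every layer at once. We show that, under a local policy, the served fractions of the layers add up to only $O(\ln Q/Q)$.

Fix an integer $r\ge12/\zeta$. Put $\ell=8T+2$, $m=\ell+5$ and $n=rm$. Let $q$ be a large prime, $Q=q^r$ and $p=Q^{-2}$. Implied constants depend only on $T$ and $r$.

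*Step 1: a block.* The points of a block are $\mathbb F_Q^m$, which we also view as $\mathbb F_q^n$. Its *codewords* form the space $\mathcal C$ of $n$-variable polynomials over $\mathbb F_q$ of degree at most $q/(2n)$. We have $\dim\mathcal C\ge cQ^m$, where $c=(2n)^{-n}/n!$.

Choose $K=\lfloor cQ/(4r)\rfloor$ directions $(1,\alpha,\dots,\alpha^{m-1})$ with distinct $\alpha\in\mathbb F_Q$. A *line* is an affine $\mathbb F_Q$-line in one of these directions. There are $M=KQ^{m-1}\le\dim\mathcal C/(4r)$ lines. The *star* of a point $x$ is
$$S(x)=\{x+t\,u(a):t,a\in\mathbb F_q\},\qquad u(a)=(1,a,\dots,a^{n-1}).$$
For a line $\mathsf L$, let $S(\mathsf L)=\bigcup_{x\in\mathsf L}S(x)$. We need five facts. In the first two, $B$ is any set of points, of density $b$.

- **(a)** The density of $B$ on a uniform line has mean $b$ and variance at most $mb/K$.
- **(b)** For uniform $x,t,a$, we have $\mathbb P(x\in B,\ x+tu(a)\in B)\le b^2+nb/q$.
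- **(c)** A codeword that does not vanish on $S(x)$ is nonzero at $x+tu(a)$ for at least half of the pairs $(t,a)$.
- **(d)** A codeword that does not vanish on $S(\mathsf L)$ fails to vanish on $S(x)$ for at least half of the $x\in\mathsf L$.
- **(e)** At most a fraction $p^{2s}$ of $\mathcal C$ vanishes on any $s$ given lines.

For (a) and (b), expand $1_B$ in additive characters. Averaging along a direction keeps exactly the frequencies orthogonal to it. A nonzero frequency is orthogonal to fewer than $m$ line directions, and to fewer than $n$ of the vectors $u(a)$. Parseval's identity gives both bounds.

For (c) and (d), recall the Schwartz–Zippel bound: a nonzero polynomial over $\mathbb F_q$ of total degree at most $q/2$ is nonzero on at least half of its inputs. For (c), apply it in the variables $(t,a)$. For (d), apply it on a translate $\mathsf L+tu(a)$ where the codeword does not vanish.

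For (e), note that $s$ lines cover a set of density at least $s/M$. Choose $\dim\mathcal C$ points at which evaluation is linearly independent. Every translate of this point set has the same property, because $\mathcal C$ is translation invariant. By averaging, some translate has at least $(s/M)\dim\mathcal C\ge4rs$ points on the lines. The fraction is thus at most $q^{-4rs}=p^{2s}$.

*Step 2: the network.* Put $D=Q^{6Q}$ and $g=D^{\ell+1}$. Layer $i\in\{1,\dots,Q\}$ has $gQ^{5i}$ disjoint blocks, with one transmitter for each line of each block. Let $M_i=MgQ^{5i}$ be its number of transmitters, and give each of them weight $1/M_i$. The layers before $i$ contain $O(Q^{-5}M_i)$ points in total.

Each transmitter chooses one *tap*, a uniform independent point, in every earlier layer. Its *anchors* are its taps and the points of its line $\mathsf L$. Its support is the union of the stars of its anchors. A view consists of a codeword restricted to $S(\mathsf L)$, called the *own view*, and a codeword restricted to the star of each tap.

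Regard taps as edges of a multigraph on the blocks. Call a block *good* if it lies on no cycle of length at most $\ell$, counting parallel edges as cycles. For large $q$, we can fix taps with the following three properties.

- **(i)** At most $D$ taps land in each block.
- **(ii)** In each layer, all but a fraction $Q^{-2}$ of the blocks are good.
- **(iii)** For each $j$ and any point sets of densities $\sigma_i$ in the layers $i<j$, the fraction of layer-$j$ transmitters with no tap in these sets is at most $\exp(-\sum_{i<j}\sigma_i)+Q^{-2}$.

For (i), the mean count is at most $2MQ^{5Q}\le D/6$. By the Chernoff bound, each of the at most $gD$ blocks fails with probability at most $2^{-D}$.

For (ii), the expected number of short cycles through a block is at most
$$\sum_{k=2}^{\ell}(2gQ^{5Q})^{k-1}(M/g)^k\le1/D,$$
and Markov's inequality applies.

For (iii), each choice of sets fails with probability at most $\exp(-2Q^{-4}M_j)$, and there are $\exp(O(Q^{-5}M_j))$ choices.

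A transmitter has at most $q^{2Qq^2}$ links. By (i), it has at most $2Qq^4(K+D)$ neighbors. The conflict degree is therefore at most $\Delta=\lfloor\exp(Q^{1+3/r})\rfloor$ for large $q$.

The benchmark selects one codeword per block, layer by layer. Once the earlier layers are fixed, so are the values on the stars of the taps. By (e) and Lemma 3, it serves at least three quarters of each block in expectation.

*Step 3: locality within a good block.* Fix a $T$-local policy and its side information, and let $R$ denote the channel states. Call a point *anchored* if it is an anchor of a successful transmitter. For an anchored point $x$, let $Z_x(R)$ be the values that this transmitter's link assigns to $S(x)$. This is well defined because successful links do not conflict. Otherwise put $Z_x(R)=\bot$.

Form an auxiliary graph by joining each transmitter to its anchors and each point to its star. Neighboring transmitters are within distance 4 in this graph. So if $Z_x$ and $Z_{x'}$ depend on the state of a common transmitter, then $x$ and $x'$ are within distance $\ell$.

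If $x$ and $x'$ lie in the same good block, a path of length at most $\ell$ between them cannot leave that block. It would have to return by another tap, creating a short cycle. Degrees inside a block are at most $2Q$. Thus $Z_x$ shares inputs with only a fraction $O(Q^{\ell+1-m})=O(Q^{-4})$ of the $Z_{x'}$ in its block.

Let $R'$ be an independent copy of $R$. Obtain $R^\theta$ from $R$ by letting each transmitter take its state from $R'$ independently with probability $\theta$. It follows that
$$\text{an average over a good block of $[0,1]$-valued functions of }(Z_x(R),Z_x(R^\theta))\text{ has variance }O(Q^{-4}).\tag{11}$$

*Step 4: a well-anchored block cannot adapt.* Call an own view on $S(\mathsf L)$ *predicted* if it agrees with $Z_x(R)\neq\bot$ for more than three quarters of the $x\in\mathsf L$. By (d), each transmitter has at most one predicted own view, and this view depends only on $R$.

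Fix a good block, and let $\sigma$ be its expected density of unanchored points. We claim that the expected fraction of its transmitters that succeed under $R'$ with an unpredicted own view is
$$O(\sigma/Q+Q^{-2}).\tag{12}$$

Suppose first that $\sigma>1/400$. By (11), the unanchored density is at least $1/800$ except with probability $O(Q^{-4})$. The line of a successful transmitter contains no unanchored point. By (a) and Chebyshev's inequality, only a fraction $O(1/Q)$ of the lines have this property. This gives (12).

Now suppose that $\sigma\le1/400$. Let $B$ be the set of points at which $Z_x(R)$ and $Z_x(R^\theta)$ differ and neither is $\bot$. Let $b$ be its density, and let $v,v'$ be the unanchored densities in the two states.

If $x\in B$, then by (c) the two star assignments differ at $x+tu(a)$ for at least half of the pairs $(t,a)$. Each such point either is in $B$ or is unanchored in one of the states. By (b),
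$$b/2\le b^2+nb/q+v+v'.$$
Take $q\ge4n$ and write $\bar b(\theta)=\mathbb Eb$. Using (11),
$$\bar b(\theta)\le4\bar b(\theta)^2+8\sigma+O(Q^{-4}).$$
For large $q$, this excludes $\bar b(\theta)=1/8$. Since $\bar b$ is continuous and $\bar b(0)=0$, we have $\bar b(1)<1/8$. The same inequality then gives $\bar b(1)\le16\sigma+O(Q^{-4})$.

At $\theta=1$, add to $B$ the points unanchored in either state, and call the result $B^*$. Its density $b^*$ has mean at most $18\sigma+O(Q^{-4})\le1/16$. By (11), $b^*\le1/8$ except with probability $O(Q^{-4})$. In that case, (a) shows that at most a fraction $64mb^*/K$ of the lines have a quarter or more of their points in $B^*$. On every other line, a successful own view is predicted. This proves (12).

*Step 5: predicted views are rarely ON.* Fix $R$, a layer $i$, and an assignment $y$ to all points of earlier layers. Each layer-$i$ transmitter has at most one link that agrees with $y$ and has the predicted own view. Let $N_y$ count those that are ON under $R'$. Then $\mathbb Ee^{N_y}\le e^{2pM_i}$, so
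$$\mathbb E\max_yN_y\le\ln\sum_y\mathbb Ee^{N_y}\le2pM_i+O(Q^{-5}M_i\ln q)=O(Q^{-2}M_i).$$
All successful links agree with a single $y$, so this bounds the predicted successes.

Let $s_i$ be the expected fraction of successful transmitters in layer $i$, and $\sigma_i$ the expected unanchored density of that layer. With (12) and (ii), we obtain
$$s_i=O(\sigma_i/Q+Q^{-2}).\tag{13}$$

*Step 6: unanchored points silence later layers.* By (11) and (ii), the unanchored density of a layer has standard deviation $O(Q^{-2})$. The sum of these densities over $i<j$ is therefore within 1 of its mean, except with probability $O(Q^{-2})$. Every tap of a successful transmitter is anchored, so (iii) gives
$$s_j\le\exp\Big(1-\sum_{i<j}\sigma_i\Big)+O(Q^{-2}).\tag{14}$$

Let $k$ be the first index with $\sum_{i\le k}\sigma_i\ge2\ln Q$, or $k=Q$ if there is none. Apply (13) to the layers up to $k$ and (14) to the rest. This yields $\sum_is_i=O(\ln Q/Q)$.

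The total weight is $Q$, so (4) forces $\gamma=O(\ln Q/Q^2)$. On the other hand, $r\ge12/\zeta$ gives $(\ln\Delta)^{-2+\zeta}\ge Q^{-2+\zeta/2}$. The theorem follows for large $q$. ∎

## Appendix C: Proof of Theorem 3

Put $p=K^{-10}$, $q=K^{20}$, $\beta=4\ln K/K$ and $b=\lceil\beta n\rceil$. Take $n$ transmitters, $n$ points, and $K$ independent uniform bijections from transmitters to points. The support of a transmitter is the set of its images. Its views are all assignments of values in $\mathbb Z_q$ to its support. The conflict degree is at most $K^2q^K=\Delta$.

The probability that some $b$ transmitters all miss some $b$ points is at most
$$\binom nb^2(1-\beta)^{bK}\le\big((e/\beta)^2K^{-4}\big)^b<1.$$
Fix bijections for which any $b$ supports cover all but fewer than $b$ points.

Any $s$ supports cover at least $s$ points, and $q^{-s}=p^{2s}$. Lemma 3 with $\mathcal C=\mathbb Z_q^n$ therefore gives a benchmark serving at least $3n/4$ flows in expectation. We use unit weights.

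Fix a $T$-local policy and its side information, and let $J(R)$ be its set of successful links. By (4), it suffices to prove $\mathbb E|J|<30b$. Suppose otherwise.

Take independent channel states $R_0,\dots,R_K$. Pass from each to the next by replacing one transmitter's state at a time. Every intermediate state has the original law. One replacement changes the outcome for at most $2K^{2T}\le2n^{2/5}$ transmitters. By McDiarmid's inequality, with probability $1-o(1)$ we have $|J|\ge20b$ at all $Kn+1$ states of this path.

Set $\mathcal U_0=J(R_0)$. For $i=1,\dots,K$, continue along the path until $J$ first contains at least $10b$ links outside $\mathcal U_{i-1}$. Call this set $J_i$, and put $\mathcal U_i=\mathcal U_{i-1}\cup J_i$.

With probability $1-o(1)$, each stop $i$ occurs no later than $R_i$. Indeed, if stop $i-1$ occurs by $R_{i-1}$, then $\mathcal U_{i-1}$ is determined by $R_0,\dots,R_{i-1}$. It has at most $Kn$ links, so with probability $1-o(1)$ at most $b$ of them are ON in $R_i$. Then $J(R_i)$ has at least $19b$ new links.

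Because steps are small, $J_i$ has between $10b$ and $11b$ new links. It therefore has at least $b$ links in $\mathcal U_{i-1}$.

We now count all sequences $(\mathcal U_i)$ of this form. There are at most $2^nq^n\le K^{6bK}$ choices for $\mathcal U_0$. Given $\mathcal U_{i-1}$, the set $\mathcal U_i$ is determined by:

1. a set of $b$ links of $J_i$ in $\mathcal U_{i-1}$, with at most $\binom{Kn}b\le K^{2b}$ choices;
2. values at the fewer than $b$ points that these links do not cover, with at most $q^b=K^{20b}$ choices;
3. the set of at most $11b$ transmitters of the new links, with at most $K^{11b}$ choices.

The first two items determine the views of the new links, since $J_i$ has no conflicts. There are thus at most $K^{39bK}$ sequences.

Each sequence contains at least $10bK$ distinct links, and each of these must be ON in one of $R_0,\dots,R_K$. For a fixed sequence, this has probability at most
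$$((K+1)p)^{10bK}\le K^{-80bK}.$$
So such a sequence exists with probability $o(1)$. The policy produces one with probability $1-o(1)$, which is a contradiction. ∎

## References

[1] B. Li and A. Eryilmaz, "A Fast-CSMA algorithm for deadline-constrained scheduling over wireless fading channels," arXiv:1203.2834, 2012.

[2] I.-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

[3] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[4] J. Ni, B. Tan and R. Srikant, "Q-CSMA: Queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks," *IEEE/ACM Trans. Netw.*, 2012.

[5] S.-Y. Yun, J. Shin and Y. Yi, "CSMA over time-varying channels: Optimality, uniqueness and limited backoff rate," arXiv:1306.2009, 2013.

[6] X. Kang, W. Wang, J. J. Jaramillo and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *IEEE/ACM Trans. Netw.*, 2016.

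[7] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[8] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links," arXiv:1606.01608, 2016.

[9] R. Singh, P. R. Kumar and E. Modiano, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: II Wireless networks with interference," arXiv:1709.01672, 2017.

[10] C. Tsanikidis and J. Ghaderi, "Scheduling stochastic traffic with end-to-end deadlines in multi-hop wireless networks," *IEEE INFOCOM*, 2024.

[11] D. Shah, D. Tse and J. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[12] M. J. Neely, "Distributed stochastic optimization via correlated scheduling," arXiv:1304.7727, 2013.

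[13] K. Censor-Hillel, A. Dudeja and G. Giakkoupis, "Distributed stochastic graph algorithms," arXiv:2605.21248, 2026.

[14] A. Rubinstein and S. Singla, "Secretary, prophet, and stochastic probing via big-decisions-first," arXiv:2604.00437, 2026.

[15] H. Zhang, "Tight bounds for downward-closed prophet and secretary problems," arXiv:2611.16880, 2026.

[16] D. Kleitman and K. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[17] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *IEEE FOCS*, 2011.

[18] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 1996.

[19] E. Ben-Sasson, M. Sudan, S. Vadhan and A. Wigderson, "Randomness-efficient low degree tests and short PCPs via epsilon-biased sets," *ACM STOC*, 2003.

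[20] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[21] D. Gamarnik and M. Sudan, "Limits of local algorithms over sparse random graphs," *Ann. Probab.*, 2017.

[22] A. S. Wein, "Optimal low-degree hardness of maximum independent set," *Math. Stat. Learn.*, 2022.

[23] A. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[24] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
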